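# Desirable Effort Fairness with Strategic Peers: The Trade-off Is a Lovász Number

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents who cannot see a scoring rule estimate it from their peers. Efthymiou, Fedorova and Podimata bound what a principal loses by inducing equal desirable effort in two groups of such agents, assuming that the observed peers are not strategic. We ask what happens when they are. In our model, $n$ cohorts observe one another along a network with underlying graph $G$, and one group has higher costs. We show that exact fairness forces the efforts of adjacent cohorts to be orthogonal. As a result, the Lovász number $\vartheta(G)$ governs the trade-off. On an explicit instance where fairness is free with nonstrategic peers, the least total error of a fair principal is exactly $n-\vartheta(G)$, for every network. For a positive fairness tolerance and mutual observation, we give accuracy and welfare bounds that are tight up to constants on every network. These rest on a stability lemma for the theta body. Finally, the direction of observation does not affect the welfare frontier under exact fairness, but can change it polynomially under any positive tolerance.

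## 1 Introduction

People who are scored by an algorithm adapt to it, and they usually learn how by watching others. In the peer-learning model of strategic learning [2], each agent fits a linear rule to the scores of members of her own group and best responds to that fit. Efthymiou, Fedorova and Podimata [4] combine this model with causal effects between features and a stakeholder who wants two groups to exert similar desirable effort. They bound the accuracy and welfare that the principal gives up to comply.

In both papers the observed peers have not altered their features. To see why this matters, take a hiring platform on which coursework raises test scores. One group's profiles vary only in coursework, so its members learn only that weight. The other group's profiles vary only in test scores. Both groups respond by taking courses, and they may take equally many even though their costs differ. But the altered profiles now vary in *both* features. The next applicants learn both weights, and the group with lower costs pulls ahead. The fair response has erased the information gap that made it fair. The principal can react by changing his rule, so we ask:

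> **Q1:** *How much accuracy and welfare can an exactly fair principal keep when the observed peers are themselves strategic?*

> **Q2:** *How much does a positive fairness tolerance give back?*

### 1.1 Our Contributions

**Our model (Section 2).** We place $n$ cohorts on a directed network and let the principal choose a rule for each. The network without arcs consists of $n$ separate copies of the model of [4].

**Exact fairness (Section 3).** Fair efforts form an orthogonal representation of the network. This bounds the total accuracy gain over the zero rule by $O(\vartheta(G))$. Every instance with a useful fair rule attains this order once its features are replicated. On a version of the hiring example, the least total error is exactly $n-\vartheta(G)$. For welfare we obtain the sharp constant on every network. This answers **Q1**.

**Approximate fairness (Section 4).** We show how to correct approximately fair efforts to an exact orthogonal representation, with a loss that does not depend on the network. This answers **Q2** up to constants for every mutual network. For sequential networks the welfare bound acquires a square root, and we prove that it is necessary.

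### 1.2 Related work

**Incomplete information and causality.** Our base model is that of [4], which builds on strategic classification [8], peer learning [2] and the causal model of [5]. The bounds in [4] concern a single deployment. Bechavod et al. [2] give a cost condition under which responses stay inside a group's known subspace. Our question arises when responses leave it. That strategic responses generate informative data was shown, from the principal's side, in [3].

**Fairness in strategic settings.** Ordered costs are the usual model of disadvantage [10, 15]. Heidari et al. [9] and Lv et al. [14] study fairness when agents imitate successful peers, whereas our agents estimate the rule. Somerstep et al. [17] and Penn and Patty [16] revisit the classical fairness impossibilities for responsive populations. To our knowledge, no earlier work determines the cost of effort fairness as a function of who observes whom.

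**Orthogonal representations.** The number $\vartheta$ is due to Lovász [13] and the theta body to Grötschel, Lovász and Schrijver [7]. Our proofs borrow three further tools: positivity of the Drury–Arveson kernel $1/(1-\langle a,b\rangle)$ (see [1]), the $\gamma_2$ factorization norm (see [12]), and a spectral certificate of the kind used for 2-intersecting families [6].

## 2 Model

**Notation.** Vector norms are Euclidean and $\|M\|$ is the operator norm. The entrywise product is $\circ$, the all-ones matrix is $J$, and $\mathbb I$ is an indicator. PSD means positive semidefinite.

### 2.1 Model Summary

As in [4], an *instance* with groups $g\in\{1,2\}$ consists of:

- an invertible contribution matrix $C$, so that effort $\xi\in\mathbb R^d$ changes the features by $C\xi$;
- cost matrices $A_g\succ0$, so that effort costs $\frac12\xi^\top A_g\xi$;
- initial feature distributions $\mathcal D_g$;
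- a positive diagonal desirability matrix $\Pi_D$ and a ground truth $w^\star$ with $\|w^\star\|\le1$.

We take $\mathcal D_g$ to be centered with covariance $\Sigma_g$. Let $\mathcal S_g$ be the range of $\Sigma_g$, let $\Pi_g$ be the orthogonal projection onto it, and put $\Sigma=\Sigma_1+\Sigma_2$. We choose the unit of desirability so that $\|C\Pi_D^{-1}\|\le1$.

There are $n$ cohorts, each containing both groups. A *network* is a loopless directed graph on $[n]$, where $s\to t$ means that cohort $t$ observes cohort $s$. Its underlying undirected graph is $G$. A network is *sequential* if it is acyclic, and *mutual* if every arc comes with its reverse.

> **Protocol 1.**
> 1. The principal chooses rules $w_1,\dots,w_n$ with $\|w_t\|\le1$.
> 2. Group $g$ of cohort $t$ sees the scores that $w_t$ assigns to nonstrategic peers spanning $\mathcal S_g$. It also sees the scores that $w_t$ assigns to the altered group-$g$ members of each cohort $s\to t$.
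> 3. It computes the minimum-norm least-squares fit and best responds.

Thus observed profiles are scored by the observer's rule, as when old profiles remain on a platform after an update.

Put $H_g=C^{-\top}A_gC^{-1}$. A feature change $y$ costs group $g$ exactly $\frac12y^\top H_gy$.

**Assumption 2.1 (Cost disadvantage).** $A_2\succ A_1$. We write $E=H_2-H_1$ and call $\gamma=\lambda_{\min}(E)>0$ the *cost gap*.

### 2.2 Agents

The minimum-norm fit is the projection of the rule onto the span of the data [2, Lemma 3.1]. The best response to an estimate $u$ is the effort $A_g^{-1}C^\top u$ [4]. Hence the estimates $u_{g,t}$, efforts $\xi_{g,t}$ and feature changes $y_{g,t}$ satisfy

$$
\mathcal S_{g,t}=\mathcal S_g+\operatorname{span}\{y_{g,s}:s\to t\},\qquad u_{g,t}=\operatorname{proj}_{\mathcal S_{g,t}}w_t,\qquad y_{g,t}=C\xi_{g,t}=H_g^{-1}u_{g,t}. \tag{1}
$$

An *outcome* is a choice of rules together with a solution of (1). On a sequential network the rules determine the outcome. On other networks (1) is an equilibrium condition. Our upper bounds cover all outcomes, and our lower bounds exhibit one. The *one-shot model* is the case $n=1$.

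### 2.3 The Principal's Problem

An outcome is *$\beta$-fair* if $\|\Pi_D(\xi_{1,t}-\xi_{2,t})\|\le\beta$ for all $t$, and *exactly fair* if this holds with $\beta=0$. This is the squared-difference constraint of [4] with tolerance $\beta^2$. It is implied by their absolute-difference constraint with tolerance $\beta$.

The objectives are also those of [4]:

$$
\mathtt{SW}_t=\langle w^\star,y_{1,t}+y_{2,t}\rangle,\qquad \mathtt{ACC}_t=-\sum_g\mathbb E_{x\sim\mathcal D_g}\langle w^\star-w_t,\,x+y_{g,t}\rangle^2 .
$$

The zero rule is always fair. The accuracy gained over it is

$$
\mathtt{Gain}_t=2\langle w^\star,\Sigma w_t\rangle-\langle w_t,\Sigma w_t\rangle-\sum_g\langle w^\star-w_t,y_{g,t}\rangle^2. \tag{2}
$$

## 3 Exact Fairness Constraints

Both groups predict correctly what an observed change is worth. If they also choose the same effort, their different marginal costs must agree along that change.

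**Lemma 3.1 (Fair efforts are orthogonal).** In an exactly fair outcome with common efforts $\xi_t$, we have $\xi_s^\top(A_2-A_1)\xi_t=0$ for every edge $st$ of $G$.

**Definition 3.2.** A *representation* of $G$ is a family of vectors $v_1,\dots,v_n$ of norm at most 1 with $v_s\perp v_t$ on every edge. The *theta body* $\mathrm{TH}(G)$ is the set of vectors $(\langle c,v_t\rangle^2)_{t\in[n]}$, over all representations and unit vectors $c$. Define

$$
\vartheta(G)=\max_{p\in\mathrm{TH}(G)}\sum_tp_t,\qquad \psi(G)=\max_{p\in\mathrm{TH}(G)}\sum_t\sqrt{p_t}.
$$

The first quantity is the Lovász number [13, Theorem 5]. With $\alpha$ the independence number, $\alpha\le\vartheta\le\psi\le\sqrt{n\vartheta}$.

**Theorem 3.3 (Upper bounds).** Every exactly fair outcome satisfies

$$
\sum_t\mathtt{SW}_t\le\frac2\gamma\,\psi(G),
$$

and on no network can the constant 2 be lowered. If $\Sigma\succ0$, then also

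$$
\sum_t\mathtt{Gain}_t\le\frac{\|(H_1\Sigma_1+H_2\Sigma_2)w^\star\|^2}{\gamma^2\lambda_{\min}(\Sigma)}\;\vartheta(G).
$$

To match these bounds the principal needs enough features. For an instance $\mathcal I$, let $\mathcal I^k$ consist of $k$ independent copies of its features. Every matrix is tensored with $I_k$, and the ground truth is $w^\star\otimes c$ with $c=\mathbf 1/\sqrt k$. The constants in Theorem 3.3 do not depend on $k$.

**Theorem 3.4 (Matching lower bounds).** Let $w$ be exactly fair in the one-shot model of $\mathcal I$, with values $\mathtt{SW}(w)$ and $\mathtt{Gain}(w)$. Let $k\ge n$. On every network, $\mathcal I^k$ has an exactly fair outcome with total welfare $\psi(G)\,\mathtt{SW}(w)$, and one with total gain at least $\vartheta(G)\,\mathtt{Gain}(w)$.

For the hiring example we can describe all fair outcomes.

**Example 3.5 (One cause and one effect).** The instance $\mathcal I_0$ has

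$$
C=\begin{pmatrix}1&0\\2&1\end{pmatrix},\quad A_1=I,\quad A_2=\begin{pmatrix}2&1\\1&3\end{pmatrix},\quad \Pi_D=3I,\quad w^\star=\tfrac1{\sqrt2}(1,1),
$$

and $\mathcal D_g$ is standard Gaussian on the $g$-th coordinate axis.

**Theorem 3.6 (The exact trade-off).** Consider $\mathcal I_0^k$.

1. In the one-shot model, the ground truth is exactly fair, has zero error, and attains the unconstrained maximum welfare 3.
2. On every network, an unconstrained principal can have zero error.
3. On every network, the rules of exactly fair outcomes are precisely $w_t=(v_t,v_t)/\sqrt2$, where $(v_t)$ is a representation of $G$ in $\mathbb R^k$.
4. For $k\ge n$, the optima over exactly fair outcomes are

$$
\min\sum_t(-\mathtt{ACC}_t)=n-\vartheta(G),\qquad \max\sum_t\mathtt{SW}_t=3\psi(G).
$$

**Corollary 3.7 (Computation).** For $k\ge n$, the optimal fair rules for $\mathcal I_0^k$ are given by a semidefinite program. For $k=1$, the optimal total gain and welfare are $\alpha(G)$ and $3\alpha(G)$. So with two features, both are NP-hard to approximate within $n^{1-\eta}$, for every $\eta>0$.

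## 4 Approximate Fairness Constraints

When $\beta>0$, adjacent efforts are only nearly orthogonal. Repairing the errors edge by edge would lose a factor that grows with the degree. The errors are themselves inner products of short vectors, however, and the next lemma removes them all at once.

**Lemma 4.1 (Stability of the theta body).** Let $X$ be a symmetric matrix that vanishes on the edges of $G$. Suppose $X\succeq zz^\top-N$ for a vector $z$ and a PSD matrix $N$. Then some $p\in\mathrm{TH}(G)$ satisfies

$$
z_t^2\le N_{tt}+p_t\max\{X_{tt},0\}\qquad\text{for all }t.
$$

Fix a network and $\gamma$. The *welfare frontier* $W_\beta$ is the supremum of $\frac1n\sum_t\mathtt{SW}_t$ over all instances with cost gap $\gamma$ and all their $\beta$-fair outcomes. Theorem 3.3 says that $W_0=2\psi(G)/(\gamma n)$.

**Theorem 4.2 (Welfare).** Let $\varepsilon=\gamma\beta\le1/2$. On every network,

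$$
2\max\Big\{\frac{\psi(G)}n,\sqrt{\varepsilon(1-\varepsilon)}\Big\}\le\gamma W_\beta\le5\Big(\sqrt{\frac{\psi(G)}n}+\sqrt\varepsilon\Big).
$$

On every mutual network,

$$
\gamma W_\beta\le2\Big(\frac{\psi(G)}n+\sqrt\varepsilon\Big)+3\varepsilon .
$$

**Theorem 4.3 (Accuracy).** For each instance $\mathcal I$ with $\Sigma\succ0$ there is a constant $\kappa$ with the following property. For every $k$ and every mutual network, all $\beta$-fair outcomes of $\mathcal I^k$ satisfy

$$
\sum_t\mathtt{Gain}_t\le\kappa\,(\vartheta(G)+n\beta).
$$

For $\beta\le1$ and $k\ge n$, the instance $\mathcal I_0^k$ attains this order on every network.

**Is the square root needed?** The two upper bounds in Theorem 4.2 differ by a square root on the network term. The difference is real, however small the tolerance is.

**Theorem 4.4 (The direction of observation matters).** There is a four-feature instance $\mathcal I_1$ with the following property. For every integer $q\ge3$ and every $\beta>0$, there are a sequential network with $\psi(G)/n\le2/q$ and a $\beta$-fair outcome of some $\mathcal I_1^k$ with $\mathtt{SW}_t\ge2/\sqrt q$ for all $t$.

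On the mutual network with the same graph, average welfare is $O(1/q+\sqrt\beta)$. Table 1 collects our bounds.

| Tolerance | Network | Average gain | $\gamma\,\times$ average welfare | Tightness |
|---|---|---|---|---|
| $\beta=0$ | any | $O(\vartheta/n)$ | $2\psi/n$ | on every network |
| $\beta>0$ | mutual | $O(\vartheta/n+\beta)$ | $O(\psi/n+\sqrt{\gamma\beta})$ | on every network |
| $\beta>0$ | any | not determined | $O(\sqrt{\psi/n}+\sqrt{\gamma\beta})$ | on some sequential networks |

*Table 1: Upper bounds for fair outcomes. The gain bounds assume $\Sigma\succ0$, and their constants depend on the instance. The welfare constants are absolute.*

## 5 Evaluation on Specific Networks

Theorem 3.6 lets us evaluate the trade-off without simulation. Take $\mathcal I_0^k$ with $k\ge n$. With nonstrategic peers, the fair total gain is $n$ and the fair total welfare is $3n$.

**Full history.** If each cohort observes all earlier ones, Bessel's inequality gives $\vartheta=1$ and $\psi=\sqrt n$. Over the whole horizon, the fair principal gains only as much accuracy as one perfectly scored cohort provides.

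**Finite memory.** Suppose each cohort observes the previous $m$. Blocks of $m+1$ consecutive cohorts are cliques, and taking one cohort in every $m+1$ gives an independent set. Hence $\vartheta=\lceil n/(m+1)\rceil$. Cycling through $m+1$ orthonormal vectors shows that $\psi/n\to1/\sqrt{m+1}$.

**Random networks.** The obvious fair policy scores an independent set correctly and gives everyone else the zero rule. It gains $\alpha(G)$. On $G(n,1/2)$, with high probability, this is $O(\log n)$ while the optimum is $\vartheta(G)=\Theta(\sqrt n)$ [11].

## 6 Discussion

**Practical value for decision-makers.** A one-shot audit can find that fairness is free because an information gap offsets a cost gap. Our bounds show how much of that benefit can survive once responses are observed. The welfare bounds need only the cost gap, the tolerance and the network, and no estimate of what either group knows.

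**Future directions.** As in [2, 4], scores are observed without noise, and we have not treated finite noisy samples. Our matching constructions use a number of features that grows with the network. We also leave open the tight accuracy bound for sequential networks with $\beta>0$, and the cases of unordered costs and of the nonconvex discrepancies in [4].

## A Supplemental Material

### A.1 Supplemental material for Section 2

Let $r_{g,t}=w_t-u_{g,t}$. By (1), this residual is orthogonal to $\mathcal S_g$, to $u_{g,t}$, and to $y_{g,s}$ whenever $s\to t$. In particular, $\|u_{g,t}-w_t/2\|=\|w_t\|/2$ and $\Sigma_gr_{g,t}=0$. Therefore

$$
\|u_{2,t}-u_{1,t}\|\le\|w_t\|,\qquad \Sigma w_t=\Sigma_1H_1y_{1,t}+\Sigma_2H_2y_{2,t}. \tag{3}
$$

**A criterion for outcomes.** Suppose that

$$
\langle w_t-\Pi_gw_t,\;H_g^{-1}\Pi_gw_s\rangle=0\qquad\text{for all }s\to t\text{ and both }g. \tag{4}
$$

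Then $u_{g,t}=\Pi_gw_t$ solves (1), because this vector lies in $\mathcal S_{g,t}$ and its residual is orthogonal to $\mathcal S_{g,t}$.

**Scaling.** Dividing both cost matrices by $\gamma$ multiplies all efforts by $\gamma$ and preserves all spans. For statements about welfare we may therefore take the cost gap to be 1 and the tolerance to be $\varepsilon=\gamma\beta$.

### A.2 Supplemental material for Section 3

**Proof of Lemma 3.1.** Since $\Pi_D$ is invertible, both groups in cohort $t$ make the same change $y_t$. If $s\to t$, then $\langle w_t-H_gy_t,y_s\rangle=0$ for both $g$. Subtracting gives $0=\langle Ey_t,y_s\rangle=\xi_s^\top(A_2-A_1)\xi_t$. ∎

**Proof of Theorem 3.4.** Take a representation and a unit vector attaining $\psi(G)$ or $\vartheta(G)$. The unit vector may be taken in the span of the $v_t$, which has dimension at most $n\le k$. After an isometry and sign changes, $v_t\in\mathbb R^k$, the unit vector is $c=\mathbf 1/\sqrt k$, and $\langle c,v_t\rangle\ge0$.

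Let $y=H_g^{-1}\Pi_gw$ be the common one-shot change, and deploy $w_t=w\otimes v_t$. The left side of (4) equals $\langle w-\Pi_gw,y\rangle\langle v_t,v_s\rangle=0$. So $y_{g,t}=y\otimes v_t$ is an exactly fair outcome. It has $\mathtt{SW}_t=\langle c,v_t\rangle\mathtt{SW}(w)$, which proves the welfare claim.

For accuracy, first replace each $v_t$ by the projection of $c$ onto its span. Then $p_t:=\|v_t\|^2=\langle c,v_t\rangle\le1$ and $\sum_tp_t=\vartheta(G)$. By (2),

$$
\mathtt{Gain}_t=p_t\big(2\langle w^\star,\Sigma w\rangle-\langle w,\Sigma w\rangle\big)-2p_t^2\langle w^\star-w,y\rangle^2\ge p_t\,\mathtt{Gain}(w).\qquad∎
$$

**Proof of Theorem 3.3.** Normalize the vectors $E^{1/2}y_t$, leaving zero vectors unchanged. By Lemma 3.1 they form a representation. Since $Ey_t=u_{2,t}-u_{1,t}$, (3) gives $\|E^{1/2}y_t\|\le\|w_t\|/\sqrt\gamma$. Given a vector $h$, take the unit vector in Definition 3.2 parallel to $E^{-1/2}h$. This yields $p\in\mathrm{TH}(G)$ with

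$$
|\langle h,y_t\rangle|\le\sqrt{p_t}\,\|h\|\,\|w_t\|/\gamma\qquad\text{for all }t.
$$

The choice $h=w^\star$ proves the welfare bound. For $h=(H_1\Sigma_1+H_2\Sigma_2)w^\star$, (3) gives $\langle w^\star,\Sigma w_t\rangle=\langle h,y_t\rangle$. Hence

$$
\mathtt{Gain}_t\le\frac{2\sqrt{p_t}\|h\|}{\gamma}\|w_t\|-\lambda_{\min}(\Sigma)\|w_t\|^2\le\frac{p_t\|h\|^2}{\gamma^2\lambda_{\min}(\Sigma)},
$$

and summing proves the accuracy bound.

For sharpness, take $\gamma=1$, $C=\Pi_D=I_2$, $w=w^\star=e_1$ and $0<\phi<\pi/4$. Let $\mathcal S_g$ be spanned by $u_g$, where

$$
u_1=\sin\phi\,(\sin\phi,\cos\phi),\qquad u_2=\cos\phi\,(\cos\phi,\sin\phi).
$$

Then $\Pi_gw=u_g$ and $y:=u_2-u_1=\cos(2\phi)e_1$. Let $A_1$ be symmetric with first column $u_1/\cos2\phi$, and with second diagonal entry large enough that $A_1\succ0$. Put $A_2=A_1+I$. Then $A_gy=u_g$ for both groups, so $w$ is exactly fair with welfare $2\cos2\phi$. Apply Theorem 3.4 and let $\phi\to0$. ∎

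**Proof of Theorem 3.6.** Write vectors as pairs in $\mathbb R^k\times\mathbb R^k$. The ground truth is $(c,c)/\sqrt2$, and $\Sigma=I$.

*Part 1.* In the one-shot model, the rule $(a,b)$ induces efforts $(a,0)$ and $(b,0)$. Its welfare is $3\langle c,a+b\rangle/\sqrt2\le3$. At the ground truth, equality holds and the two efforts agree.

*Part 2.* Deploy the ground truth everywhere. Give cohorts that observe nobody their one-shot estimates, and give all others the correct estimate. Every resulting feature change is a nonzero multiple of $(c,2c)$, $(3c,7c)$ or $(8c,15c)$. Adding any one of these to $\mathcal S_g$ gives a space that contains the ground truth. So (1) holds, and the error is zero.

*Part 3.* Fix a cohort in an exactly fair outcome, and let $(a,b)$ be its common effort $\xi$. Its estimates $u_g=C^{-\top}A_g\xi$ are

$$
u_1=(a-2b,\;b),\qquad u_2=(-5b,\;a+3b).
$$

Since $w-u_g\perp\mathcal S_g$, its rule is $w=(a-2b,\,a+3b)$. The conditions $w-u_g\perp u_g$ now read $\langle a+2b,b\rangle=0$ and $\langle a+3b,b\rangle=0$. Hence $b=0$.

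Thus $w_t=(a_t,a_t)$ and $\xi_t=(a_t,0)$ for every $t$. By Lemma 3.1, $v_t=\sqrt2a_t$ is a representation. Conversely, every representation gives an exactly fair outcome by (4), as in the proof of Theorem 3.4.

*Part 4.* In these outcomes,

$$
\mathtt{SW}_t=3\langle c,v_t\rangle,\qquad -\mathtt{ACC}_t=1-\mathtt{Gain}_t=\|c-v_t\|^2+\tfrac92\langle c-v_t,v_t\rangle^2. \tag{5}
$$

The error is at least $1-\langle c,v_t/\|v_t\|\rangle^2$ if $v_t\ne0$, and it equals 1 otherwise. So total error is at least $n-\vartheta(G)$ and total welfare is at most $3\psi(G)$. Theorem 3.4 and Part 1 attain both values. ∎

The analysis in [4] measures error by the squared distance to the ground truth. This is the first term of the error in (5). The second term vanishes at our optimum, so the value $n-\vartheta(G)$ holds for that measure too.

**Proof of Corollary 3.7.** The objectives $\sum_t\langle c,v_t\rangle$ and $\sum_t\|c-v_t\|^2$, and all the constraints, are linear in the Gram matrix of $c,v_1,\dots,v_n$. At a minimizer of the second objective, each $v_t$ is the projection of $c$ onto its span, so the last term of (5) vanishes.

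For $k=1$, the cohorts with $v_t\ne0$ form an independent set, and $v_t=1$ is optimal on it. Every graph underlies a sequential network and a mutual one. Approximating $\alpha(G)$ within $n^{1-\eta}$ is NP-hard [18]. ∎

### A.3 Supplemental material for Section 4

**Proof of Lemma 4.1.** Write $X=zz^\top-N+P$ with $P\succeq0$, and restrict all matrices to $U=\{t:z_t^2>N_{tt}\}$. The matrix $Q_{st}=N_{st}/(z_sz_t)$ is PSD with diagonal below 1, so $|Q_{st}|<1$. By the Schur product theorem, the matrix

$$
R_{st}=\frac1{1-Q_{st}}=\sum_{j\ge0}Q_{st}^{\,j}
$$

is PSD. Since $(z_sz_t-N_{st})R_{st}=z_sz_t$, we have

$$
X\circ R=zz^\top+P\circ R\succeq zz^\top. \tag{6}
$$

So $X\circ R$ is the Gram matrix of vectors whose first coordinates are the $z_t$. These vectors are orthogonal on edges, because $X$ vanishes there. Normalize them, assign zero vectors outside $U$, and take $c=e_1$. For $t\in U$ this gives

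$$
p_t=\frac{z_t^2}{X_{tt}R_{tt}}=\frac{z_t^2-N_{tt}}{X_{tt}}.
$$

Outside $U$ the claim holds with $p_t=0$. ∎

**The factorization norm.** Let $\nu(M)$ be the minimum of $\max_t\|a_t\|\cdot\max_s\|b_s\|$ over factorizations $M_{ts}=\langle a_t,b_s\rangle$. It is a norm, invariant under transposition. Taking tensor products shows that $\nu(M\circ M')\le\nu(M)\nu(M')$. If $M$ is PSD, then $\nu(M)\le\max_tM_{tt}$. We also use the following fact:

$$
M=M^\top\ \Longrightarrow\ M\succeq-N\ \text{ for some PSD }N\text{ with all }N_{tt}\le\nu(M). \tag{7}
$$

To see this, scale an optimal factorization so that all vectors have norm at most $\sqrt{\nu(M)}$. Then $M$ is the Gram matrix of the $(a_t+b_t)/2$ minus that of the $(a_t-b_t)/2$.

**The forecast-error matrix.** Fix an outcome and abbreviate

$$
y_t=y_{2,t},\qquad\delta_t=y_{1,t}-y_{2,t},\qquad u_t=u_{1,t},\qquad r_t=r_{1,t}.
$$

In a $\beta$-fair outcome $\|\delta_t\|\le\beta$, since $\|C\Pi_D^{-1}\|\le1$. Define

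$$
K_{ts}=\langle r_{1,t},y_{1,s}\rangle-\langle r_{2,t},y_{2,s}\rangle .
$$

Then $K_{ts}=0$ whenever $s\to t$. Substituting $u_t=H_1(y_t+\delta_t)$ and $u_{2,t}=H_2y_t$ gives

$$
\begin{aligned}
K_{ts}&=\langle r_t,\delta_s\rangle+\langle u_{2,t}-u_t,\,y_s\rangle\\
&=\langle r_t,\delta_s\rangle+\langle y_t,Ey_s\rangle+\langle\delta_t,H_1\delta_s\rangle-\langle\delta_t,u_s\rangle .
\end{aligned}\tag{8}
$$

Put $\rho_t=r_t-u_t$. Since $r_t\perp u_t$, we have $\|\rho_t\|=\|w_t\|\le1$. The symmetric and antisymmetric parts of $K$ are

$$
\begin{aligned}
X_{ts}&=\langle y_t,Ey_s\rangle+\langle\delta_t,H_1\delta_s\rangle+\tfrac12\big(\langle\rho_t,\delta_s\rangle+\langle\delta_t,\rho_s\rangle\big),\\
Z_{ts}&=\tfrac12\big(\langle w_t,\delta_s\rangle-\langle\delta_t,w_s\rangle\big).
\end{aligned}\tag{9}
$$

**Proof of Theorem 4.2.** Scale so that $\gamma=1$ and $\|\delta_t\|\le\varepsilon$. Put $z_t=\langle w^\star,y_t\rangle$, so that $\mathtt{SW}_t\le2|z_t|+\varepsilon$.

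Comparing the two lines of (8) at $s=t$ and using (3) gives $\|y_t\|^2\le\|y_t\|+\varepsilon$. Hence $\|y_t\|\le1+\varepsilon$. The first line of (8) then gives

$$
X_{tt}=K_{tt}\le1+2\varepsilon .
$$

We have $E\succeq I\succeq w^\star w^{\star\top}$, and the last term of $X$ in (9) has factorization norm at most $\varepsilon$. By (7), $X\succeq zz^\top-N$ for a PSD matrix $N$ with $N_{tt}\le\varepsilon$. Also $\nu(Z)\le\varepsilon$.

*Mutual networks.* Here $X$ vanishes on the edges of $G$. Lemma 4.1 gives $z_t^2\le\varepsilon+p_t(1+2\varepsilon)$. Since $p_t\le1$, it follows that $|z_t|\le\sqrt{p_t}+\sqrt\varepsilon+\varepsilon$. Averaging over $t$ proves the bound.

*Arbitrary networks.* Restrict to $U=\{t:z_t^2>4\varepsilon\}$, and define $R$ as in the proof of Lemma 4.1. On $U$ we have $R_{tt}\le4/3$ and $0<K_{tt}\le2$. Put

$$
\tilde X_{ts}=\frac{X_{ts}R_{ts}}{z_tz_s},\qquad\tilde Z_{ts}=\frac{Z_{ts}R_{ts}}{z_tz_s},\qquad Y=\tilde X\circ\tilde X-\tilde Z\circ\tilde Z .
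$$

Then $Y_{ts}=K_{ts}K_{st}R_{ts}^2/(z_tz_s)^2$. So $Y$ is symmetric and vanishes on every edge, whichever way the edge is directed.

By (6), $\tilde X\succeq J$, and the Schur product theorem gives $\tilde X\circ\tilde X\succeq J$. Also $\nu(\tilde Z)\le\frac14\cdot\frac43=\frac13$. By (7), $Y\succeq J-N'$ with $N'$ PSD and $N'_{tt}\le1/9$.

Apply Lemma 4.1 to $Y$ and the all-ones vector on the induced graph $G[U]$, and extend $p$ by zeros. For $t\in U$,

$$
\frac89\le p_tY_{tt}\le\frac{64\,p_t}{9\,z_t^4},\qquad\text{so}\qquad z_t^4\le8p_t .
$$

Outside $U$ we have $|z_t|\le2\sqrt\varepsilon$. In both cases $\mathtt{SW}_t\le5(p_t^{1/4}+\sqrt\varepsilon)$. By concavity, $\frac1n\sum_tp_t^{1/4}\le\sqrt{\psi(G)/n}$.

*Lower bound.* The term $2\psi(G)/n$ comes from Theorem 3.3. For the other term, fix $0<m<\sqrt\varepsilon$ and a small $\eta>0$. Take $C=\Pi_D=I_2$, $A_1=\eta I$, $A_2=(1+\eta)I$ and $w^\star=e_1$. Let $\mathcal S_g$ be spanned by $(\cos\phi_g,\sin\phi_g)$, where the acute angles $\phi_g$ satisfy

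$$
\sin\phi_1=\eta m\sqrt{1-m^2},\qquad\sin\phi_2=(1+\eta)m .
$$

Deploy $w_t=e_2$ for all $t$. Each group's change stays in $\mathcal S_g$, so (4) holds. As $\eta\to0$, the two changes tend to $(m\sqrt{1-m^2},0)$ and $(m\sqrt{1-m^2},m^2)$. So the outcome is $\varepsilon$-fair for small $\eta$, and its welfare per cohort tends to $2m\sqrt{1-m^2}$. Let $m\to\sqrt\varepsilon$. ∎

**Proof of Theorem 4.3.** Put $\zeta_t=(y_t,\delta_t)$. By (3) and $\Sigma\succ0$, the rule $w_t$ is a fixed linear function of $\zeta_t$. So are $u_t$ and $\rho_t$. Hence $\langle w^\star,\Sigma w_t\rangle=\langle h,\zeta_t\rangle$ for a fixed vector $h$. If $h=0$, then $\mathtt{Gain}_t\le0$, so assume $h\neq0$.

By (9), $X_{ts}=\zeta_t^\top B\zeta_s$ for a fixed symmetric matrix $B$ whose upper-left block is $E\succ0$. By the Schur complement criterion, there are $\lambda,\mu>0$ with

$$
B+\lambda\operatorname{diag}(0,I)\succeq\mu I .
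$$

Passing to $\mathcal I^k$ replaces $B$ by $B\otimes I_k$ and $h$ by $h\otimes c$. Thus $\lambda$, $\mu$ and $\|h\|$ can be taken independent of $k$.

On a mutual network, Lemma 4.1 now applies with $z_t=\sqrt\mu\,\langle h,\zeta_t\rangle/\|h\|$ and $N_{ts}=\lambda\langle\delta_t,\delta_s\rangle$. The definition of $K$ gives $|X_{tt}|\le(\|H_1^{-1}\|+\|H_2^{-1}\|)\|w_t\|^2$. So, for a constant $\kappa_0$ depending only on $\mathcal I$,

$$
\langle w^\star,\Sigma w_t\rangle\le\kappa_0\big(\beta+\sqrt{p_t}\,\|w_t\|\big).
$$

By (2), $\mathtt{Gain}_t\le2\kappa_0\beta+\kappa_0^2p_t/\lambda_{\min}(\Sigma)$. Summing proves the upper bound.

On $\mathcal I_0^k$, Theorem 3.6 gives total gain $\vartheta(G)$. Alternatively, multiply the rules and responses in Part 2 of its proof by $\tau\in(0,1]$. This is again an outcome. Its discrepancy is $O(\tau)$ and its gain per cohort is $2\tau-O(\tau^2)$, with absolute constants. Taking $\tau$ to be a small multiple of $\beta$ gives total gain $\Omega(n\beta)$. The better of the two outcomes has gain $\Omega(\vartheta(G)+n\beta)$. ∎

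**Proof of Theorem 4.4.**

*The instance.* Obtain $\mathcal I_1$ from $\mathcal I_0$ by adding a second cause–effect pair, features 3 and 4, with the same contribution matrix. On this pair, group 1 has cost matrix $I$ and group 2 has cost matrix $2I$. Let $\mathcal D_g$ be standard Gaussian on $\mathcal S_g=\operatorname{span}(e_g,e_3)$. Let $\Pi_D=3I$ and $w^\star=(1,1,0,0)/\sqrt2$.

*The network.* Choose an integer $\ell\ge\max\{q^2,\beta^{-2}\}$ and then a large integer $L$. The cohorts are the triples $(\omega,a,b)\in[q]^\ell\times[q^2]\times[2^L]$. Draw an arc $(\omega,a,b)\to(\omega',a',b')$ when $b<b'$ and the words $\omega,\omega'$ agree in exactly $\mathbb I_{a<a'}$ positions. This network is acyclic.

*The outcome.* Let $k=q\ell$, and let $\chi_\omega\in\{0,1\}^k$ be the one-hot encoding of the letters of $\omega$. For $t=(\omega,a,b)$, define vectors in $\mathbb R^k$ and a rule by

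$$
v_t=\frac{\chi_\omega}{2\sqrt\ell},\qquad d_t=\frac{e_a}{2\sqrt\ell},\qquad f_t=-\frac{\sum_{j<a}e_j}{2\sqrt\ell},\qquad w_t=(v_t,v_t,d_t,f_t).
$$

Then $\|w_t\|^2\le\frac12+\frac{q^2}{4\ell}\le1$. On every arc $s\to t$ we have $\langle v_t,v_s\rangle+\langle f_t,d_s\rangle=0$. The one-shot residuals and changes are

$$
\begin{aligned}
r_{1,t}&=(0,v_t,0,f_t),&y_{1,s}&=(v_s,2v_s,d_s,2d_s),\\
r_{2,t}&=(v_t,0,0,f_t),&y_{2,s}&=(v_s,2v_s,d_s/2,d_s).
\end{aligned}
$$

So (4) holds. The discrepancy is $\frac32\|d_t\|\le\beta$, and $\mathtt{SW}_t=3\sqrt2\langle c,v_t\rangle=3/\sqrt{2q}\ge2/\sqrt q$.

It remains to show that $\psi(G)/n\le2/q$. Let $(o_t)$ be any representation of $G$. It suffices to prove $\|\frac1n\sum_to_t\|\le2/q$.

*Step 1: averaging out the order.* For a dyadic interval $I\subseteq[2^L]$, let $F_{a,I}(\omega)$ be the average of $o_{(\omega,a,b)}$ over $b\in I$. This is a vector-valued function of norm at most 1 in $L^2$ of the uniform measure on $[q]^\ell$. For $i\in\{0,1\}$, let $T_i$ average a function over the words that agree with its argument in exactly $i$ positions. Both operators are self-adjoint contractions.

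If $I^-$ and $I^+$ are the left and right halves of $I$, orthogonality on the arcs gives

$$
\langle F_{a,I^-},\,T_iF_{a',I^+}\rangle=0\qquad\text{for }i=\mathbb I_{a<a'}.
$$

Write $F_{a,I^\pm}=F_{a,I}\pm D_{a,I}$. Choose one of the $L$ non-leaf levels uniformly, and then choose $I$ uniformly from that level. The identity

$$
\tfrac12\big(\|F_{a,I^-}\|^2+\|F_{a,I^+}\|^2\big)=\|F_{a,I}\|^2+\|D_{a,I}\|^2
$$

telescopes over the levels, so $\mathbb E_I\|D_{a,I}\|^2\le1/L$. Replacing $I^-$ and then $I^+$ by $I$ therefore gives

$$
\mathbb E_I\big|\langle F_{a,I},T_iF_{a',I}\rangle\big|\le2/\sqrt L. \tag{10}
$$

The left side is symmetric in $a$ and $a'$. So when $a\ne a'$, (10) holds for both $i=0$ and $i=1$.

*Step 2: a spectral certificate.* Let $\lambda=-1/(q-1)$. The space $L^2$ is the orthogonal sum of levels $j=0,\dots,\ell$, where level $j$ is spanned by products of mean-zero functions of $j$ distinct coordinates. On level $j$, the operator $T_0$ has eigenvalue $\lambda^j$, and $T_1$ has eigenvalue $\frac j\ell\lambda^{j-1}+(1-\frac j\ell)\lambda^j$. Since $1-\lambda=-q\lambda$, the operator

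$$
T=T_0+\tfrac\ell q(T_1-T_0)
$$

has eigenvalue $(1-j)\lambda^j$. This equals 1 for $j=0$. For $j\ge1$ its absolute value is at most $\lambda^2$, because $|\lambda|\le\frac12$.

Let $\mu_{a,I}$ be the mean of $F_{a,I}$ over $\omega$. The coefficients of $T_0$ and $T_1$ in $T$ have absolute sum at most $\ell$. So for $a\ne a'$, (10) gives

$$
\mathbb E_I\langle\mu_{a,I},\mu_{a',I}\rangle\le\lambda^2+\mathbb E_I\langle F_{a,I},TF_{a',I}\rangle\le\lambda^2+2\ell/\sqrt L .
$$

The pairs with $a=a'$ form a $q^{-2}$ fraction of all pairs. By Jensen's inequality,

$$
\Big\|\frac1n\sum_to_t\Big\|^2\le\mathbb E_I\|\mathbb E_a\mu_{a,I}\|^2\le\frac1{q^2}+\frac1{(q-1)^2}+\frac{2\ell}{\sqrt L}.
$$

For $q\ge3$ and $L$ large enough, this is at most $4/q^2$. ∎
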